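# Defect-based error bounds for the Krylov approximation of $\varphi$-functions beyond the dissipative case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jawecki bounded the error of the Krylov approximation to $\varphi_p(tA)v$ by a divided difference over the real parts of the Ritz values, provided that $A$ is dissipative. We replace dissipativity by the Kreiss resolvent condition with a constant $K$, in an arbitrary norm. The bound remains valid after multiplication by $1+c\sqrt{K^2-1}\,\Lambda$, where $\Lambda$ depends only on the scaled Ritz values and on $p$. The dimension does not enter, and $K=1$ gives back the original bound. Over the class of all norms, this factor is optimal up to an absolute constant for every $K$ and all negative real Ritz values. We also enclose the error from both sides for each individual matrix. Under an explicit condition on the complex Ritz values, the enclosure is asymptotically exact.

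**Keywords:** matrix exponential · $\varphi$-functions · Krylov approximation · a posteriori error estimation · Kreiss condition

## 1 Introduction

**Overview of earlier work.** The dimension and the step size of a Krylov approximation to $\varphi_p(tA)v$ are usually chosen by an a posteriori estimate. Many such estimates rest on the defect (residual) of the approximation [DGK, BGH], and integration of the defect gives rigorous bounds [WY, JAK, MZ]. Our starting point is the closed form of Jawecki [J, Theorem 4]. If the logarithmic norm satisfies $\mu_2(A)\le0$, then the error obeys

$$
\|l_{p,m}(t)\|_2\le\beta h_{m+1,m}\gamma_m\,t\,(\varphi_{p+1})_t[\xi_1,\dots,\xi_m],\tag{1.1}
$$

where the $\xi_j$ are the real parts of the Ritz values.

For other matrices, defect-based bounds carry the factor $\kappa_1=\max_{0\le s\le t}\|\mathrm e^{sA}\|$ [J, Theorem 1] or an exponential of the logarithmic norm [WY]. The Kreiss resolvent condition is weaker than a bound on $\kappa_1$ that is uniform in $t$. It does not control transient growth independently of the dimension, even in the Euclidean norm [STW, EZ] and even for constants close to one [CTY]. It does control sufficiently smooth averages, such as higher Cesàro means [SW]; see also [LN, V].

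A second approach writes the error as a contour integral over the errors of shifted linear systems [HL]. For Hermitian $A$, Chen, Greenbaum, Musco and Musco [CGMM] reduce this to an upper bound involving a single shift. Rational Krylov versions appear in [Si, MR].

**Overview of the results.** Sections 2 and 3 fix the setting and the error representation. Section 4 contains the main result, Theorem 1, which extends (1.1) to every matrix satisfying the Kreiss condition. Theorem 2 shows that the resulting factor is sharp.

In Subsection 4.1 we prove a two-sided estimate by the error of one shifted linear system (Theorem 3). It takes the imaginary parts of the Ritz values into account and supplements (1.1) in the dissipative case as well. Section 5 gives examples, and the technical proofs are in the appendices.

## 2 Problem setting and Krylov approximation

Let $A\in\mathbb C^{n\times n}$, $v\in\mathbb C^n$, $\beta=\|v\|_2$, $t>0$ and $\varphi_p(z)=\sum_{k\ge0}z^k/(k+p)!$. We work in exact arithmetic. After $m$ Arnoldi steps without breakdown we have

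$$
AV_m=V_mH_m+h\,v_{m+1}e_m^*,\qquad v=\beta V_me_1,\qquad h=h_{m+1,m}>0 .
$$

The product of the subdiagonal entries of $H_m$ is $\gamma_m$, and its eigenvalues are the Ritz values $\lambda_j=\xi_j+\mathrm i\eta_j$. The error of the Krylov propagator is

$$
l_{p,m}(t)=\beta V_m\varphi_p(tH_m)e_1-\varphi_p(tA)v .
$$

We write $g_t(z)=g(tz)$ and use square brackets for divided differences. Errors are measured in an arbitrary norm $\|\cdot\|$, and matrices carry the induced norm. Put

$$
B_{p,m}(t)=\beta h\gamma_m\,t\,(\varphi_{p+1})_t[\xi_1,\dots,\xi_m]\,\|v_{m+1}\| .\tag{2.1}
$$

In the Euclidean norm this is the right-hand side of (1.1).

**The Kreiss condition.** We assume that $A$ has no eigenvalue in the open right half-plane and that, for some $K\ge1$,

$$
\|(z-A)^{-1}\|\le\frac{K}{\operatorname{Re}z}\qquad(\operatorname{Re}z>0).\tag{2.2}
$$

This condition is invariant under $A\mapsto cA+\mathrm iyI$ for $c>0$ and $y\in\mathbb R$. It holds with $K=1$ if and only if $\|\mathrm e^{sA}\|\le1$ for all $s\ge0$. In the Euclidean norm, this means $\mu_2(A)\le0$. We abbreviate $q=K^2-1$.

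## 3 Representations of the error

Let $N=m+p\ge2$. The *nodes* $\lambda_1,\dots,\lambda_N$ are the Ritz values together with $p$ zeros, now numbered so that $\xi_1\ge\dots\ge\xi_N$. Let $\xi^+=\max(0,\xi_1)$.

The function $f(s)=\exp_s[\lambda_1,\dots,\lambda_N]$ is the convolution of the functions $\mathrm e^{\lambda_js}$ on $[0,\infty)$. By [J, Theorem 1(a) and Corollary 2], the defect is $\delta_{p,m}=\beta\gamma_mf$, and

$$
l_{p,m}(t)=-\frac{\beta h\gamma_m}{t^p}\,G(A)v_{m+1},\qquad G(z)=\int_0^tf(t-u)\,\mathrm e^{uz}\,\mathrm du.\tag{3.1}
$$

Likewise,

$$
B_{p,m}(t)=\frac{\beta h\gamma_m}{t^p}\,D\,\|v_{m+1}\|,\qquad D=\exp_t[\xi_1,\dots,\xi_N,0].\tag{3.2}
$$

Put $\Pi(z)=\prod_j(z-\lambda_j)$ and $F(z)=\mathrm e^{tz}/\Pi(z)$. For every $x>\xi^+$, Laplace inversion gives

$$
f(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=x}F(z)\,\mathrm dz,\qquad
G(A)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=x}F(z)(z-A)^{-1}\mathrm dz.\tag{3.3}
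$$

**Time scales of the defect.** Let $\sigma$ be the unique solution in $(\xi^+,\infty)$ of

$$
\frac1\sigma+\sum_{j=1}^N\frac1{\sigma-\xi_j}=t .
$$

Define

$$
a_0=\frac1\sigma,\qquad a_j=\frac1{\sigma-\xi_j},\qquad \tau_k=\Big(\sum_{j=k}^Na_j^2\Big)^{1/2},\qquad P=\mathrm e^{\sigma t}\prod_{j=0}^Na_j .
$$

Our bounds involve the computable numbers

$$
\Theta=\frac{P\,\mathcal I}{\pi D},\qquad \mathcal I=\int_0^\infty\prod_{j=1}^N(1+a_j^2y^2)^{-1/2}\,\mathrm dy,\qquad
\Lambda=\frac{\tau_0}{\tau_1}\Big(1+\log\frac{\tau_1}{\tau_2}\Big).\tag{3.4}
$$

If $\xi_1\le0$, then $\Lambda\le(2+|\xi_1|/\sigma)\big(1+\log(2+|\xi_2|/\sigma)\big)$, where $\sigma>1/t$. If all $\xi_j$ vanish, then $\sigma=(N+1)/t$ and

$$
\Theta=\Theta_N:=\frac{N!\,\mathrm e^{N+1}}{\pi(N+1)^N}\int_0^\infty(1+y^2)^{-N/2}\,\mathrm dy .
$$

In particular $\Theta_2=\mathrm e^3/9<2.24$, and $\Theta_N\to1$ by Stirling's formula.

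**Proposition 1.** *We have $D\le P/\tau_0\le8D$ and $\Theta\le6\Lambda$.*

*Proof.* Let $g_k$ be the density of $\sum_{j\ge k}a_jY_j$, where the $Y_j$ are independent standard exponential variables. It is log-concave with variance $\tau_k^2$. The convolution formula gives $D=Pg_0(t)$, and $t$ is the mean of $g_0$. A log-concave density of variance one takes a value in $[1/8,1]$ at its mean [LV, Lemma 5.5]. This proves the first claim.

Since $\sum_{1\le i<j}a_i^2a_j^2=\frac12\sum_{i\ge1}a_i^2(\tau_1^2-a_i^2)\ge\frac12\tau_1^2\tau_2^2$, the integrand of $\mathcal I$ is at most

$$
\min\Big\{1,\ \frac1{\tau_1y},\ \frac{\sqrt2}{\tau_1\tau_2y^2}\Big\}.
$$

Thus $\mathcal I\le\big(2+\log(\sqrt2\,\tau_1/\tau_2)\big)/\tau_1$. The second claim follows from $8(2+\log\sqrt2)/\pi<6$. ∎

## 4 A posteriori error bounds under the Kreiss condition

The main proof uses an estimate for smooth averages of the exponential. Its leading term has constant one.

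**Proposition 2.** *Assume (2.2). Let $w$ be compactly supported on $[0,\infty)$ with a Lipschitz continuous derivative, and put $[w]=\int_0^\infty|(u^2w)''|\,\mathrm du$. Then*

$$
\Big\|\int_0^\infty w(u)\,\mathrm e^{uA}\,\mathrm du\Big\|\le\|w\|_{L^1}+\sqrt q\,\Big(7\|w\|_{L^1}+9\sqrt{\|w\|_{L^1}[w]}\Big).
$$

*Proof.* See Appendix A.

**Theorem 1.** *Let $p\in\mathbb N_0$ and $m+p\ge2$, and let $A$ satisfy (2.2). Then, for every $v$ and $t>0$ and for arbitrary complex Ritz values,*

$$
\|l_{p,m}(t)\|\le\min\Big\{1+64\pi\sqrt{K^2-1}\;\Theta,\ \ K\Theta\Big\}\,B_{p,m}(t),\qquad\Theta\le6\Lambda.\tag{4.1}
$$

For $K=1$ and the Euclidean norm, the first entry of the minimum gives exactly (1.1).

*Proof.* By (3.1) and (3.2) it suffices to prove, for arbitrary complex nodes,

$$
\|G(A)\|\le\min\{1+64\pi\sqrt q\,\Theta,\ K\Theta\}\,D.\tag{4.2}
$$

The second entry follows from a standard contour estimate. Take $x=\sigma$ in (3.3) and use (2.2). By the Hardy–Littlewood rearrangement inequality, the integral of $\prod_j|\sigma+\mathrm iy-\lambda_j|^{-1}$ over $y\in\mathbb R$ does not decrease when all $\eta_j$ are replaced by zero. Hence $\|G(A)\|\le KP\mathcal I/\pi=K\Theta D$.

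For the first entry we replace $(A,\lambda_j,t)$ by $(A/\sigma,\lambda_j/\sigma,\sigma t)$. This leaves $K$, $\Theta$ and $\|G(A)\|/D$ unchanged, so we may assume $\sigma=a_0=1$.

*Step 1: decomposition along lines.* With $|x|=\sum_jx_j$, we have

$$
G(A)=\int_{x\in\mathbb R_+^N,\ |x|\le t}\mathrm e^{\lambda\cdot x}\,\mathrm e^{(t-|x|)A}\,\mathrm dx .
$$

Let $\phi(r)=\frac12r_+^2\mathrm e^{-r}$ be the Gamma(3) density. Let $U_1,\dots,U_N$ be independent with density $2(1-u)$ on $(0,1)$. The product of $U_j$ and an independent Gamma(3) variable is standard exponential. Therefore, on $\mathbb R_+^N$,

$$
\mathrm e^{\xi\cdot x}=P\,\mathrm e^{|x|-t}\,\mathbb E\,\Psi(x),\qquad
\Psi(x)=\prod_{j=1}^N\frac1{\alpha_j}\phi\Big(\frac{x_j}{\alpha_j}\Big),\qquad\alpha_j=a_jU_j .
$$

Put $T=(\sum_j\alpha_j^2)^{1/2}$ and $d_j=\alpha_j^2/T^2$. This direction $d$ is the one used in Stam's inequality for Fisher information [St]. Write $x=y+sd$ with $\sum_jy_j=0$ and $s=|x|$, so that $\mathrm dx=\mathrm dy_1\cdots\mathrm dy_{N-1}\,\mathrm ds$. Define

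$$
\psi_y(s)=\Psi(y+sd),\qquad w_y(u)=\mathrm e^{-u}\psi_y(t-u)\quad(u\ge0).
$$

Each $w_y$ is nonnegative, vanishes for $u\ge t$, and is admissible in Proposition 2. The phase $\eta\cdot x$ is affine along each line, and so

$$
G(A)=P\,\mathbb E\int\mathrm e^{\mathrm i\eta\cdot(y+td)}\int_0^\infty w_y(u)\,\mathrm e^{u(A-\mathrm i(\eta\cdot d)I)}\,\mathrm du\,\mathrm dy.\tag{4.3}
$$

The same identity with $A=0$ and $\eta=0$ reads

$$
D=P\,\mathbb E\int\|w_y\|_{L^1}\,\mathrm dy.\tag{4.4}
$$

*Step 2: regularity along the lines.* Fix the $U_j$. For a Gamma(3) variable $X$, put $Z=(\log\phi)'(X)=2/X-1$. Then

$$
\mathbb EZ=0,\qquad\mathbb EZ^2=1,\qquad\mathbb E|(\log\phi)''(X)|=1 .
$$

Let $c_j=d_j/\alpha_j$, so that $\sum_jc_j^2=T^{-2}$. With independent copies $X_j,Z_j$, the logarithmic derivative of $\Psi$ in direction $d$ is $\sum_jc_jZ_j$. The second derivative divided by $\Psi$ is $(\sum_jc_jZ_j)^2+\sum_jc_j^2(\log\phi)''(X_j)$. Consequently,

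$$
\int\|\psi_y\|_{L^1}\mathrm dy=1,\qquad\int\|\psi_y'\|_{L^1}\mathrm dy\le\frac1T,\qquad\int\|\psi_y''\|_{L^1}\mathrm dy\le\frac2{T^2}.
$$

The function $\chi(u)=u^2\mathrm e^{-u}$ on $[0,\infty)$ satisfies $\|\chi\|_\infty\le0.55$, $\|\chi'\|_\infty\le0.47$ and $\|\chi''\|_{L^1}\le1.25$. Together with $\|\psi_y\|_\infty\le\frac12\|\psi_y'\|_{L^1}$, this gives

$$
\int\|w_y\|_{L^1}\mathrm dy\le\min\Big\{1,\frac1{2T}\Big\},\qquad\int[w_y]\,\mathrm dy\le\frac{1.6}T+\frac{1.1}{T^2}.
$$

The product of these two integrals is at most $1.9/T^2$.

The matrix $A-\mathrm i(\eta\cdot d)I$ satisfies (2.2), so Proposition 2 applies to the inner integral in (4.3). By (4.4), the Cauchy–Schwarz inequality and $3.5+9\sqrt{1.9}<16$, we obtain

$$
\|G(A)\|\le D+16\sqrt q\,P\;\mathbb E\,T^{-1}.\tag{4.5}
$$

*Step 3: the mean of $T^{-1}$.* The function $L(r)=\mathbb E\,\mathrm e^{-r^2U_1^2}$ is convex in $r^2$ and satisfies $L(r)\le\sqrt\pi/r$. Hence $L(r)\le1-r^2/(8\pi)$ for $r^2\le4\pi$. The two bounds together imply $L(r)\le(1+r^2/(4\pi))^{-1/2}$ for all $r\ge0$. Thus

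$$
\mathbb E\,T^{-1}=\frac2{\sqrt\pi}\int_0^\infty\prod_{j=1}^NL(a_jy)\,\mathrm dy\le4\,\mathcal I .
$$

Inserting this into (4.5) proves (4.2). ∎

For $p\ge2$ the factor can be made independent of the Ritz values.

**Corollary 1.** *If $p\ge2$, then (4.1) holds with $\Theta$ replaced by $\mathrm e^3/9$. In particular, $\|l_{p,m}(t)\|\le2.24\,K\,B_{p,m}(t)$.*

*Proof.* As a function of $t$, $G(A)$ is the convolution of $s^2\varphi_2(sA)$ with the exponentials belonging to the other $N-2$ nodes. Bound the first factor by (4.2) with two zero nodes, and take absolute values of the others. ∎

**Accuracy of the bound.** The next theorem shows that the dependence on $K$ and on the Ritz values cannot be improved.

**Theorem 2.**

(a) *There is an absolute constant $c>0$ with the following property. Let $K\ge1$, $m+p\ge2$ and $t,\beta,h>0$. Let $H$ be any $m\times m$ upper Hessenberg matrix with positive subdiagonal and negative real eigenvalues. Then there are a matrix $A$, a vector $v$ and a norm such that (2.2) holds, the Arnoldi process returns $(H,h,\beta)$, and*

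$$
\|l_{p,m}(t)\|\ge c\,\big(1+\sqrt{K^2-1}\,\Lambda\big)\,B_{p,m}(t).
$$

(b) *Let $K>1$, $p\in\mathbb N_0$ and $\varepsilon>0$. There are $A,v,m,t$ such that (2.2) holds in the Euclidean norm with constant $K+\varepsilon$, while $\Theta\le1+\varepsilon$ and $\|l_{p,m}(t)\|_2\ge(K-\varepsilon)B_{p,m}(t)$.*

*Proof.* See Appendix B.

**Remark 1.** For negative real Ritz values, part (a) shows that no bound formed from the Arnoldi data, $\|v_{m+1}\|$ and $K$, and valid in all norms, can beat (4.1) by more than an absolute constant. Part (b) shows that the factor $K\Theta$ is asymptotically attained in the Euclidean norm. We do not claim that $\Lambda$ is optimal in the Euclidean norm when it is large. Hilbert space results such as [Ar] suggest that it is not.

### 4.1 A two-sided estimate and the effective order

Suppose $\delta_{p,m}(t)\ne0$, and put

$$
\zeta=\frac{\delta_{p,m}'(t)}{\delta_{p,m}(t)}=\frac{f'(t)}{f(t)} .
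$$

Then $\rho(t)=t\operatorname{Re}\zeta$ is the effective order of [JAK, J]. For $N\ge4$ and $\operatorname{Re}\zeta>0$, define

$$
\theta=\inf_{x>\xi^+}\frac1{2\pi x\operatorname{Re}\zeta\,|f(t)|}\int_{\mathbb R}|F(x+\mathrm iy)|\,|x+\mathrm iy-\zeta|^2\,\mathrm dy .
$$

This number depends only on $t$ and the nodes, and any choice of $x$ gives an upper bound for it.

**Theorem 3.** *Assume (2.2), $m+p\ge4$, $\delta_{p,m}(t)\ne0$ and $\rho(t)>0$. Then*

$$
(1-K^2\theta)\,\Xi\le\|l_{p,m}(t)\|\le(1+K^2\theta)\,\Xi,\qquad
\Xi=\frac{h\,|\delta_{p,m}(t)|}{t^p}\,\|(\zeta-A)^{-1}v_{m+1}\|.\tag{4.6}
$$

*In particular,*

$$
(1-K^2\theta)\,\frac{h\,|\delta_{p,m}(t)|}{t^p\,\|\zeta-A\|}\le\frac{\|l_{p,m}(t)\|}{\|v_{m+1}\|}\le K(1+K^2\theta)\,\frac{h\,t^{1-p}|\delta_{p,m}(t)|}{\rho(t)}.\tag{4.7}
$$

*Proof.* With $R(z)=(z-A)^{-1}$, the resolvent identity gives

$$
R(z)=R(\zeta)-(z-\zeta)R(\zeta)^2+(z-\zeta)^2R(z)R(\zeta)^2 .
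$$

Insert this into (3.3). The middle term contributes $-(f'(t)-\zeta f(t))R(\zeta)^2=0$. Hence $G(A)=f(t)(I+E)R(\zeta)$ with

$$
E=\frac1{2\pi\mathrm i\,f(t)}\int_{\operatorname{Re}z=x}F(z)(z-\zeta)^2R(z)\,\mathrm dz\;R(\zeta).
$$

By (2.2), $\|E\|\le K^2\theta$. Now (3.1) gives (4.6). Estimate (4.7) follows by bounding $\|R(\zeta)v_{m+1}\|$ from above and below. ∎

If $\zeta$ is not a Ritz value, then $(\zeta-A)^{-1}v_{m+1}$ is a known scalar multiple of the error of the Galerkin approximation to $(\zeta-A)^{-1}v$. Thus (4.6) compares the two errors in both directions, without any normality assumption.

For $K=1$, the upper bound in (4.7) is the effective order estimate of [J] multiplied by $(1+\theta)(1+1/\rho(t))$. It needs no monotonicity assumption on $\rho$.

The following condition ensures that $\theta$ is small.

**Proposition 3.** *Let $0\le\varkappa<1$, $2\omega=\max_j\eta_j-\min_j\eta_j$ and $b_j=\xi^+-\xi_j$, where $j$ runs over all $N$ nodes. Suppose that some $x_0>0$ satisfies*

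$$
\omega\le\varkappa x_0,\qquad\sum_{j=1}^N\frac1{x_0+b_j}\ge(1+\varkappa^2)\,t.\tag{4.8}
$$

*Put $N_*=\sum_j\big(x_0/(x_0+b_j)\big)^2$. There is a constant $C_\varkappa$, depending only on $\varkappa$, such that $N_*\ge C_\varkappa$ implies*

$$
N\ge4,\qquad\delta_{p,m}(t)\ne0,\qquad\operatorname{Re}\zeta\ge x_0/2,\qquad\theta\le C_\varkappa/N_* .
$$

*Proof.* See Appendix C.

For real Ritz values one may take $\varkappa=0$. For purely imaginary Ritz values we have $N_*=m+p$, and (4.8) can be met whenever

$$
t\omega\le\frac{\varkappa}{1+\varkappa^2}\,(m+p).
$$

In the latter case, (4.6) determines the true error with relative accuracy $\mathcal O(K^2/(m+p))$.

## 5 Examples

**Transient growth with $K$ close to one.** This example is in the spirit of McCarthy and Schwartz [MS]. For $\varepsilon>0$ and $1\le j,k\le\nu$, let

$$
A=\begin{pmatrix}Z&X\\0&Z\end{pmatrix},\qquad Z=\operatorname{diag}(-1+\mathrm ij),\qquad X_{jk}=\varepsilon\operatorname{sgn}(j-k).
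$$

The off-diagonal block of $(z-A)^{-1}$ has Frobenius norm at most $\varepsilon\sum_j|z+1-\mathrm ij|^{-2}\le(\pi+1)\varepsilon/\operatorname{Re}z$. So (2.2) holds in the Euclidean norm with $K=1+(\pi+1)\varepsilon$.

Up to a unitary diagonal factor, the off-diagonal block of $\mathrm e^{\pi A}$ has the entries $2\varepsilon\mathrm e^{-\pi}/|j-k|$ for odd $j-k$, and zero otherwise. Hence $\kappa_1\to\infty$ as $\nu\to\infty$ for every $t\ge\pi$. For $p\ge2$, Corollary 1 nevertheless gives (1.1) with the factor $1+\mathcal O(\sqrt\varepsilon)$ as $\varepsilon\to0$, uniformly in $\nu$, $v$, $m$ and $t$.

**Two imaginary clusters.** Let $p=0$, and let each of $\pm\mathrm i\omega$ be a node of multiplicity $N/2$. With the positive zeros $j_k$ of the Bessel function $J_{(N-1)/2}$, we have

$$
f(t)=\frac{t^{N-1}}{(N-1)!}\prod_{k\ge1}\Big(1-\frac{\omega^2t^2}{j_k^2}\Big),\qquad\sum_kj_k^{-2}=\frac1{2N+2},\qquad j_1\sim\frac N2;
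$$

see [W, Chapter XV]. Let $t\omega=cN$ with $c<1/2$ fixed and $N$ large. By Proposition 3, the upper bound for the error in (4.7) is at most

$$
4K(1+K^2\theta)\,\mathrm e^{-c^2N^2/(2N+2)}\,B_{0,m}(t).
$$

It is thus exponentially smaller than (1.1). Since $f$ vanishes at $t\omega=j_1\sim N/2$, the range $t\omega<N/2$ in Proposition 3 cannot be enlarged by a constant factor.

**The Arnoldi data do not determine the error.** Let $\mu_2(H_m)\le0$, $M\ge0$ and

$$
A=\begin{pmatrix}H_m&-he_m\\he_m^*&-M\end{pmatrix},\qquad v=\beta e_1 .
$$

This matrix is dissipative, and its Arnoldi data do not depend on $M$. But $\Xi\to0$ as $M\to\infty$. An enclosure such as (4.6) therefore needs information beyond these data, and the factor $\|(\zeta-A)^{-1}v_{m+1}\|$ supplies it.

## 6 Conclusions and outlook

The bound (1.1) extends to all matrices satisfying the Kreiss condition. Over the class of all norms, the loss has the exact order $1+\sqrt{K^2-1}\,\Lambda$, independently of the dimension. When $K^2\theta$ is small, one shifted linear system determines the error of each individual matrix.

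We have not optimized the constant $64\pi$. In practice $K\Theta$ is the better factor unless $K$ is very close to one. Round-off effects and numerical tests are left for later work.

## Appendix A. Averages of the exponential

**Lemma A.1.** *Under (2.2), $\|(I-uA)^{-k}\|\le M_k:=\sqrt{1+11qk}$ for all $u\ge0$ and $k\in\mathbb N$.*

*Proof.* By scaling we may take $u=1$. The norm is at most $K^k$. If $qk\le1$, then $K^{2k}\le\mathrm e^{qk}\le1+2qk$, and we are done.

Otherwise put $r=\lceil1/q\rceil\le k$. We claim that

$$
K^{2r}\le\mathrm e\,qr.\tag{A.1}
$$

For $r=1$ this holds because $q\ge1$. For $r\ge2$, the function $(1+q)^r/q$ decreases on $[1/r,1/(r-1)]$ and is at most $\mathrm er$ at the left endpoint. This proves (A.1) and settles the case $r=k$.

Now let $j=k-r\ge1$ and $x=r/k$. Apply Cauchy's formula on the line $\operatorname{Re}z=x$ to the $j$-th derivative of $(z-A)^{-r}$ at $z=1$. This gives

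$$
\frac rk\binom kr\|(I-A)^{-k}\|\le\frac{K^r}{x^r(1-x)^j}\,\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm dy}{(1+y^2)^{(j+1)/2}}\le\frac{K^r}{x^r(1-x)^j\sqrt{2j}},
$$

where we used $(1+y^2)^{(j+1)/2}\ge1+(j+1)y^2/2$. The binomial estimate

$$
\binom krx^r(1-x)^j\ge\sqrt{\frac k{8rj}}
$$

from [MWS, Chapter 10, Lemma 7] now yields $\|(I-A)^{-k}\|\le2K^r\sqrt{k/r}$. By (A.1), the square of this bound is at most $4\mathrm e\,qk\le11qk$. ∎

*Proof of Proposition 2.* For $q=0$ we have $\|\mathrm e^{uA}\|\le1$, so assume $q>0$ and $w\ne0$.

The matrices $R_k(u)=(I-uA)^{-k}$ satisfy $R_{k+1}(u)=R_k(u)+\frac ukR_k'(u)$. Expand $r\mapsto R_k(ru)$ by Taylor's formula at $r=1/(k+1)$ and evaluate at $r=1/k$. The result is

$$
R_k\Big(\frac uk\Big)-R_{k+1}\Big(\frac u{k+1}\Big)=\int_{1/(k+1)}^{1/k}\frac{1/k-r}{r^2}\;u^2\,\partial_u^2\big[R_k(ru)\big]\,\mathrm dr.\tag{A.2}
$$

Integrate this against $w$, and integrate by parts twice in $u$. There are no boundary terms, because $u^2w$ has a double zero at $0$. Moreover,

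$$
\int_{1/(k+1)}^{1/k}\frac{1/k-r}{r^2}\,\mathrm dr=\frac1k-\log\Big(1+\frac1k\Big)\le\frac1{2k^2}.
$$

So the integral of (A.2) against $w$ has norm at most $M_k[w]/(2k^2)$.

We have $R_k(u/k)\to\mathrm e^{uA}$ locally uniformly. Sum over $k\ge\nu$, using $M_k\le M_\nu\sqrt{k/\nu}$ and $\sum_{k\ge\nu}k^{-3/2}\le3\nu^{-1/2}$. For every $\nu\in\mathbb N$ this gives

$$
\Big\|\int_0^\infty w(u)\mathrm e^{uA}\mathrm du\Big\|\le M_\nu\Big(1+\frac{\ell^2}\nu\Big)\|w\|_{L^1},\qquad\ell^2=\frac{3[w]}{2\|w\|_{L^1}} .
$$

Put $b=\sqrt{11q}$ and choose $\nu=\lceil\ell^2+\ell/b\rceil$. Then $M_\nu\le1+b\ell+b$ and $\ell^2/\nu\le b\ell/(1+b\ell)$. Hence

$$
M_\nu(1+\ell^2/\nu)\le1+2b+2b\ell .
$$

The claim follows from $2\sqrt{11}<7$ and $2\sqrt{33/2}<9$. ∎

## Appendix B. Proof of Theorem 2

Given $H$, $h$, a matrix $A_0$ and a Euclidean unit vector $w$, set

$$
A=\begin{pmatrix}H&0\\h\,we_m^*&A_0\end{pmatrix},\qquad v=\beta e_1.\tag{B.1}
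$$

The Arnoldi process returns $H_m=H$, $h_{m+1,m}=h$ and $v_{m+1}=(0,w)$. Therefore

$$
\frac{\|l_{p,m}(t)\|}{B_{p,m}(t)}=\frac{\|(0,G(A_0)w)\|}{D\,\|(0,w)\|}.\tag{B.2}
$$

**Part (a).** All nodes are real and nonpositive, so $G(0)=D$. We normalize $\sigma=1$, which gives $a_1\le a_0=1$. The letter $c$ denotes positive absolute constants.

*Step 1: the length of the curve $G(\mathrm i\mathbb R)$.* We show that

$$
\mathcal V:=\int_{\mathbb R}|G'(\mathrm iy)|\,\mathrm dy\ge c\Lambda D.\tag{B.3}
$$

With $g_1$ from the proof of Proposition 1, we have $G'(\mathrm iy)=\int k(u)\mathrm e^{\mathrm iyu}\mathrm du$, where

$$
k(u)=P\,u_+\mathrm e^{-u}g_1(t-u).
$$

The mean of $g_1$ is $t-1$. Fourier inversion and [LV, Lemma 5.5] give

$$
\frac{\mathcal V}{2\pi}\ge k(1)\ge\frac P{8\mathrm e\,\tau_1}.\tag{B.4}
$$

If $\tau_2>a_1/2$, then $\tau_1/\tau_2\le\sqrt5$, and (B.3) follows from $P\ge\tau_0D$.

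Suppose $\tau_2\le a_1/2$. Put $u_*=1+a_1$ and $Y=\sum_{j\ge2}a_j(Y_j-1)$, which has mean zero and variance $\tau_2^2$. Then

$$
g_1(t-u_*+x)=a_1^{-1}\,\mathbb E\big[\mathrm e^{-(x-Y)/a_1}\mathbf 1_{Y<x}\big].
$$

For $2\tau_2\le x\le a_1$ we have $u_*-x\in[1,2]$, and Chebyshev's inequality gives

$$
k(u_*-x)\ge\frac{3P}{2\mathrm e^4a_1},\qquad k(u_*+x)\le\frac{P\,\tau_2^2}{\mathrm e\,a_1x^2}.
$$

Integrals of $\sin(yx)/x$ over subintervals of $(0,\infty)$ are bounded by $2$ in modulus. By Fourier inversion, it follows that

$$
\frac{2\mathcal V}\pi\ge\int_{2\tau_2}^{a_1}\frac{k(u_*-x)-k(u_*+x)}x\,\mathrm dx\ge\frac P{a_1}\Big(\frac3{2\mathrm e^4}\log\frac{a_1}{2\tau_2}-\frac1{8\mathrm e}\Big).
$$

Here $a_1\le\tau_1\le2a_1$. Combining this with (B.4) and $P\ge\tau_0D$ proves (B.3).

*Step 2: products of resolvents.* Let $\mathcal R_k$ consist of the functions

$$
r(z)=\prod_{j=1}^k\frac{\operatorname{Re}z_j}{z_j-z},\qquad\operatorname{Re}z_j>0,
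$$

and let $\mathcal R_0=\{1\}$. We claim that

$$
\int_{\mathbb R}|r'(-x+\mathrm iy)|\,\mathrm dy\le4\sqrt k\qquad(x\ge0,\ r\in\mathcal R_k).\tag{B.5}
$$

Use $|r'|\le|r|\sum_j|z_j-z|^{-1}$. By monotonicity and rearrangement, it suffices to bound the integral of this majorant for $x=0$ and real $z_j=1/b_j$. By scaling, we may assume $\sum_jb_j^2=1$.

Put $Q(y)=\prod_j(1+b_j^2y^2)^{-1/2}\le(1+y^2)^{-1/2}$. For $y>0$, the Cauchy–Schwarz inequality bounds the majorant by

$$
\sqrt k\,Q\Big(\sum_j\frac{b_j^2}{1+b_j^2y^2}\Big)^{1/2}=\sqrt k\,\Big(-\frac{QQ'}y\Big)^{1/2}.
$$

Its integral over $[0,1]$ is at most $\sqrt k$. Its integral over $[1,\infty)$ is at most

$$
\sqrt k\Big(\int_1^\infty-Q'\,\mathrm dy\Big)^{1/2}\Big(\int_1^\infty\frac Qy\,\mathrm dy\Big)^{1/2}\le\sqrt k .
$$

This proves (B.5).

*Step 3: the matrix $A_0$.* Let $K>1$ and $\Delta>0$. For integers $|\nu|\le\Delta^{-2}$, put $\mu_\nu=-\Delta+\mathrm i(\nu+\frac12)\Delta$, and define

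$$
A_0=\bigoplus_\nu\begin{pmatrix}\mu_\nu&0\\1&\mu_\nu\end{pmatrix},\qquad w_0=\bigoplus_\nu\begin{pmatrix}1\\0\end{pmatrix}.
$$

For analytic $g$, the vector $g(A_0)w_0$ has the blocks $(g(\mu_\nu),g'(\mu_\nu))$. For a vector $x$ with blocks $(x_\nu,x_\nu')$, set

$$
|x|_0=\max\Big\{\max_\nu|x_\nu|,\ \frac\pi{16}\sqrt q\,\Delta\sum_\nu|x_\nu'|\Big\},\qquad
|x|_1=\sup_{k\ge0}\ \sup_{r\in\mathcal R_k}K^{-k}|r(A_0)x|_0 .
$$

This is a renorming of Hille–Yosida type. The supremum is finite because $\mathrm e^{sA_0}$ is bounded for $s\ge0$. By construction, $A_0$ satisfies (2.2) in the norm $|\cdot|_1$.

The discs of radius $\Delta/2$ about the $\mu_\nu$ are disjoint and lie in a vertical strip of width $\Delta$ in the left half-plane. The sub-mean value inequality and (B.5) therefore give

$$
\Delta\sum_\nu|r'(\mu_\nu)|\le\frac{16}\pi\sqrt k\qquad(r\in\mathcal R_k).
$$

Since $|r(\mu_\nu)|\le1$ and $\sqrt{qk}\le K^k$, we conclude that $|w_0|_1=1$. On the other hand, Fatou's lemma gives

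$$
\liminf_{\Delta\to0}|G(A_0)w_0|_1\ge\max\Big\{D,\ \frac\pi{16}\sqrt q\,\mathcal V\Big\}\ge c\,(1+\sqrt q\,\Lambda)D .
$$

For $K=1$, take the scalar $A_0=\mu_0$ and $w_0=1$ instead, with $|\cdot|_1$ the modulus.

*Step 4: the norm on the whole space.* Fix a small $\Delta$ and use (B.1) with $w=w_0/\|w_0\|_2$. The spectra of $H$ and $A_0$ are disjoint. Each vector thus has a unique decomposition $y+(0,x)$, where $y$ lies in the spectral subspace of $A$ belonging to the eigenvalues of $H$. Define

$$
\|y+(0,x)\|=\max\Big\{\sup_{s\ge0}\|\mathrm e^{sA}y\|_2,\ |x|_1\Big\}.
$$

The semigroup is contractive on the first summand, so $A$ satisfies (2.2). Now (B.2) proves (a).

**Part (b).** Let $A_0=\left(\begin{smallmatrix}-1&0\\b&-1\end{smallmatrix}\right)$. Its least Euclidean Kreiss constant is continuous and unbounded in $b\ge0$, and equals $1$ at $b=0$. Choose $b$ so that it equals $K$. The resolvent norm decreases with $|z+1|$. Hence there are $x>0$ and a unit vector $w$ with $\|x(x-A_0)^{-1}w\|_2>K-\varepsilon/2$.

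If all nodes are zero and $t=N/x$, then, as $N\to\infty$,

$$
\frac{G(A_0)}D=\int_0^N\Big(1-\frac uN\Big)^{N-1}\mathrm e^{uA_0/x}\,\mathrm du\longrightarrow x(x-A_0)^{-1},\qquad\Theta_N\to1 .
$$

Fix a large $N$. In (B.1), let $H$ be lower bidiagonal with diagonal entries $-\varepsilon_1$, and let its subdiagonal entries and $h$ equal $\varepsilon_2$. By continuity in the nodes, $\Theta\le1+\varepsilon$ and the ratio (B.2) exceeds $K-\varepsilon$ when $\varepsilon_1>0$ is small. Neither quantity depends on $\varepsilon_2$.

As $\varepsilon_2\to0$, the matrix $A$ tends to $(-\varepsilon_1I)\oplus A_0$, whose resolvent is bounded on the closed right half-plane. A Neumann series then gives (2.2) with constant $K+\varepsilon$ for small $\varepsilon_2$. ∎

## Appendix C. Proof of Proposition 3

Translating all nodes also translates $\zeta$, and it multiplies $f(t)$ and the translated $F$ by the same factor. A translation to the left can only decrease the product $x\operatorname{Re}\zeta$ in the definition of $\theta$. We may therefore assume $\xi_j=-b_j\le0$ and $|\eta_j|\le\omega$.

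*Step 1: a saddle point.* For $x\ge x_0$ and $y\in\mathbb R$, put

$$
w_j=|x+\mathrm iy-\lambda_j|^{-2},\qquad W=\sum_jw_j,\qquad M=\frac1W\sum_jw_j\eta_j .
$$

Then

$$
\partial_y\log|\Pi(x+\mathrm iy)|=W\,(y-M).\tag{C.1}
$$

We have $|\partial_yw_j|\le w_j/x$. Also $\sum_jw_j(\eta_j-M)^2\le\omega^2W$, because a variance on $[-\omega,\omega]$ is at most $\omega^2$. Therefore

$$
|\partial_yM|=\frac1W\Big|\sum_j(\partial_yw_j)(\eta_j-M)\Big|\le\frac\omega x\le\varkappa.\tag{C.2}
$$

So $y=M$ has a unique solution $y(x)\in[-\omega,\omega]$, and it is continuous in $x$. At $z=x+\mathrm iy(x)$, the sum $\sum_j(z-\lambda_j)^{-1}=\sum_jw_j(x+b_j)$ is real. Moreover,

$$
\sum_j\frac1{x+b_j}=\sum_jw_j(x+b_j)+\sum_j\frac{w_j(M-\eta_j)^2}{x+b_j}\le(1+\varkappa^2)\sum_jw_j(x+b_j).
$$

By (4.8), the real sum $\sum_j(z-\lambda_j)^{-1}$ is at least $t$ at $x=x_0$. It tends to zero as $x\to\infty$. Hence there is a point $z_*=x+\mathrm iy(x)$ with $x\ge x_0$ and $F'(z_*)=0$. Fix this $x$, and put

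$$
n_*=\sum_j\Big(\frac x{x+b_j}\Big)^2,\qquad\text{so that}\quad N_*\le n_*\le N .
$$

*Step 2: decay along the vertical line.* At $z_*+\mathrm iy$ we have

$$
w_j^{-1}\le(x+b_j)^2+(|y|+2x)^2\le9(x+b_j)^2(1+y^2/x^2),
$$

so $W\ge n_*/(9(x^2+y^2))$. By (C.1) and (C.2), the derivative of $\log|\Pi(z_*+\mathrm iy)|$ has the sign of $y$ and modulus at least $(1-\varkappa)|y|W$.

Put $c=(1-\varkappa)/18$ and $\Phi(r)=F(z_*+\mathrm ixr/\sqrt{n_*})/F(z_*)$. Integration gives, for $n_*\ge2/c$,

$$
|\Phi(r)|\le(1+r^2/n_*)^{-cn_*}\le(1+cr^2/2)^{-2}.\tag{C.3}
$$

*Step 3: Laplace's method.* Since $F'(z_*)=0$ and $\sum_j|z_*-\lambda_j|^{-3}\le n_*/x^3$, we have, for $|r|\le\sqrt{n_*}/2$,

$$
\log\Phi(r)=-\frac{\mu r^2}2+\mathcal O\Big(\frac{|r|^3}{\sqrt{n_*}}\Big),\qquad\mu=\frac{x^2}{n_*}\sum_j(z_*-\lambda_j)^{-2}.
$$

The implied constant is absolute. Here $|\mu|\le1$, and (C.3) implies $\operatorname{Re}\mu\ge2c$. By dominated convergence,

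$$
\int_{\mathbb R}\Phi\,\mathrm dr-\sqrt{2\pi/\mu}\to0\qquad(n_*\to\infty),
$$

uniformly in the nodes. Thus $|\int\Phi\,\mathrm dr|\ge1$ once $n_*$ exceeds a constant depending only on $\varkappa$. In particular, $f(t)\ne0$.

By (3.3) and (C.3),

$$
\zeta-z_*=\frac{\mathrm ix}{\sqrt{n_*}}\,\frac{\int r\Phi\,\mathrm dr}{\int\Phi\,\mathrm dr}=\mathcal O_\varkappa\Big(\frac x{\sqrt{n_*}}\Big).
$$

So $\operatorname{Re}\zeta\ge x/2$ for large $n_*$. Finally, (C.3) gives

$$
\theta\le\frac2{x^2}\int_{\mathbb R}|\Phi(r)|\,\Big(\frac{x|r|}{\sqrt{n_*}}+|\zeta-z_*|\Big)^2\mathrm dr=\mathcal O_\varkappa\Big(\frac1{n_*}\Big).\qquad∎
$$

## References

[Ar] L. Arnold, Polynomial gaps below linear growth for Kreiss bounded semigroups and operators, arXiv:2608.13397.

[BGH] M. A. Botchev, V. Grimm, M. Hochbruck, Residual, restarting, and Richardson iteration for the matrix exponential, SIAM J. Sci. Comput. 35 (2013).

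[CGMM] T. Chen, A. Greenbaum, C. Musco, C. Musco, Error bounds for Lanczos-based matrix function approximation, SIAM J. Matrix Anal. Appl. 43 (2022).

[CTY] N. Chalmoukis, G. Tsikalas, D. Yakubovich, Operators with small Kreiss constants, arXiv:2512.10025.

[DGK] V. Druskin, A. Greenbaum, L. Knizhnerman, Using nonorthogonal Lanczos vectors in the computation of matrix functions, SIAM J. Sci. Comput. 19 (1998).

[EZ] T. Eisner, H. Zwart, Continuous-time Kreiss resolvent condition on infinite-dimensional spaces, Math. Comp. 75 (2006).

[HL] M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34 (1997).

[J] T. Jawecki, A study of defect-based error estimates for the Krylov approximation of $\varphi$-functions, arXiv:2001.11922.

[JAK] T. Jawecki, W. Auzinger, O. Koch, Computable upper error bounds for Krylov approximations to matrix exponentials and associated $\varphi$-functions, BIT 60 (2020).

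[LN] C. Lubich, O. Nevanlinna, On resolvent conditions and stability estimates, BIT 31 (1991).

[LV] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).

[MR] S. Massei, L. Robol, Error formulas for block rational Krylov approximations of matrix functions, arXiv:2504.05151.

[MS] C. A. McCarthy, J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, Comm. Pure Appl. Math. 18 (1965).

[MWS] F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

[MZ] M. Michel, S. Zell, TimeEvolver: a program for time evolution with improved error bound, arXiv:2205.15346.

[Si] I. Simunec, Error bounds for the approximation of matrix functions with rational Krylov methods, arXiv:2311.02701.

[St] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Information and Control 2 (1959).

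[STW] M. N. Spijker, S. Tracogna, B. D. Welfert, About the sharpness of the stability estimates in the Kreiss matrix theorem, Math. Comp. 72 (2003).

[SW] J. C. Strikwerda, B. A. Wade, Cesàro means and the Kreiss matrix theorem, Linear Algebra Appl. 145 (1991).

[V] P. Vitse, Functional calculus under Kreiss type conditions, Math. Nachr. 278 (2005).

[W] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

[WY] H. Wang, Q. Ye, Error bounds for the Krylov subspace methods for computations of matrix exponentials, SIAM J. Matrix Anal. Appl. 38 (2017).
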